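# When Can the Hidden Layer of a ReLU Generator Be Learned from Samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative network turns Gaussian noise into data, and learning it means recovering its weights from its outputs alone. For ReLU networks, efficient algorithms are known when there is no hidden layer, whereas a single hidden layer already makes the problem hard for statistical query algorithms. We give a polynomial-time algorithm for the model $x=A\,\mathrm{ReLU}(Wz+b)+c$ under deterministic conditions. The matrix $A$ must have full column rank, $W$ and $b$ must be bounded, and the rows of $W$ must have coherence bounded away from one and spark above a constant. The degree of the polynomial depends only on these bounds. The hidden units may be strongly correlated, active most of the time, and more numerous than the latent coordinates. The algorithm recovers the columns of $A$ exactly up to order and scale, whatever its condition number. It also recovers the last hidden layer of a Lipschitz generator of any depth, when noise is injected into that layer.

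## 1 Introduction

Generative models such as GANs and VAEs describe a distribution as the image of a Gaussian vector under a neural network. Training them is an unsupervised task, since the learner never sees the latent vector behind a sample. Their practical success has so far been matched by few guarantees.

In this work we study the simplest generator that has a hidden layer,
$$x=Ah+c,\qquad h=\mathrm{ReLU}(Wz+b),\qquad z\sim\mathcal N(0,I_k),\tag{1}$$
with $m$ hidden units. Wu, Dimakis and Sanghavi [21] showed how to estimate $WW^T$ and a nonnegative $b$ when $h$ is observed. For model (1) they proposed separable nonnegative matrix factorization, which needs, for every unit, a sample in which only that unit is active. Already for $W=I$ and $b=0$, such a sample has probability $2^{-m}$. Chen, Li and Li [7] later proved a superpolynomial statistical query lower bound for generators with one hidden layer. They asked which natural conditions make these models efficiently learnable, and whether smoothing the weights helps.

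Before looking for an algorithm, we should know whether the hidden units can be recognized in the data at all. Each unit is exactly zero with constant probability, so it places a constant fraction of the samples on a hyperplane. We show that, under a spark condition, these are the only hyperplanes that hold a large fraction of the samples and are spanned by them.

The harder task is to find these hyperplanes. Guessing $m$ samples on one of them takes exponential time, and because the units are correlated, the cumulant tensors do not have the diagonal form used in independent component analysis. Our approach rests on a different property: the normal to a heavy hyperplane is nearly fixed by a contraction of the cumulants that has bounded Frobenius norm. A random contraction approximates this matrix with inverse-polynomial probability, and a convex program then locates the hyperplane.

**Main contributions:** We prove that model (1) can be learned in polynomial time for every choice of weights satisfying a norm bound, a coherence bound, a spark bound and a rank condition (Theorem 4). No independence between the units and no randomness of the weights is assumed. To our knowledge, no polynomial-time algorithm for this class has appeared before, even for square, well-conditioned $A$ and $W$. The class contains, with high probability, every bounded-norm generator of constant expansion with full-column-rank $A$, once $W$ is perturbed by noise of constant size (Corollary 2). Our main tool, Theorem 2, applies to any nearly isotropic Lipschitz image of a Gaussian, and it yields a guarantee at arbitrary depth (Corollary 3).

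### 1.1 Related Work

**Learning generative networks:** Generators without a hidden layer are treated in [21, 13], and smoothed generators with polynomial activations in [8]. The work in [2] learns a hierarchical model with sparse activations, using lower-resolution images to access the intermediate layers. Algorithms for supervised learning of ReLU networks, such as [22], require the inputs $z$.

**Dictionary learning:** Recovering $A$ is a dictionary learning problem with code $h$. Known methods assume independent coordinates [10], Bernoulli-type supports [17, 18], or codes whose mixed moments are small or zero [4, 14]. A rectified correlated Gaussian generally satisfies none of these. Our conditions use the spark and the coherence of [9]. These quantities were applied to ReLU layers, read as sparse codes, in [1] for the inversion of a known generator.

**Subspace recovery:** Finding a subspace that holds a given fraction of the data is hard in general, assuming the small-set expansion hypothesis [12]. List-decoding algorithms [3, 15] reach arbitrarily small error when the points in the subspace are certifiably anti-concentrated. This fails here, since the samples on one hyperplane also have atoms on many of the others.

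**Techniques that we borrow:** Conditioning a Gaussian contraction on one unusually large component is a rounding method from tensor decomposition [14, 16]. Finding an exact normal by $\ell_1$ minimization follows [17, 20]. We also use the classical cumulant expansion [5] and the iterated Poincaré inequality [11].

## 2 The Generative Model

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a random variable. The standard normal distribution function is $\Phi$. The columns of $A$ are $a_i$, and the rows of $W$ are $w_i$. Since ReLU is positively homogeneous, we normalize $\|w_i\|=1$. The coherence is $\mu(W)=\max_{i\ne j}|\langle w_i,w_j\rangle|$. The quantity $\mathrm{spark}(W)$ is the size of the smallest linearly dependent set of rows, or $\infty$ if there is none.

The cumulant tensors $\kappa_j$ of a random vector $X$ are the symmetric tensors defined by
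$$\Lambda(t)=\log\mathbb E e^{\langle t,X\rangle}=\sum_{j\ge1}\kappa_j(t^{\otimes j})/j!.$$
For a tensor $T$ of order at most $j$, $\kappa_j(T)$ is the contraction of $\kappa_j$ with $T$.

### 2.2 Problem Statement

We receive independent samples of (1), where $W\in\mathbb R^{m\times k}$, $A\in\mathbb R^{n\times m}$ and $m\ge2$. We wish to recover $A$, $b$, $c$ and $\Sigma=WW^T$, up to the order of the units. The law of $x$ depends on $W$ only through $\Sigma$. Samples are exact, and running time counts arithmetic operations on real numbers.

**Definition 1 (Regular Generator).** Let $B\ge2$, $\alpha=\Phi(-B)$ and $s_B=\lceil(32B/\alpha^2)^2\rceil$. The generator (1) is *$B$-regular* if:

1. $\|W\|\le B$ and $\|b\|_\infty\le B$.
2. $\mu(W)\le1-1/B$.
3. $\mathrm{spark}(W)>s_B$.
4. $A$ has rank $m$.

The learner knows $m$ and $B$. The first condition limits the expansion to $m\le B^2k$. The second allows correlations as large as any constant below one. The third holds whenever $W$ has full row rank, and for almost every $W$ once $k\ge s_B$. The last two conditions require no quantitative margin.

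## 3 Identifiability and Uniqueness

The samples lie in the affine space $c+\mathrm{range}(A)$. Within it, unit $i$ vanishes on the hyperplane
$$H_i=c+\mathrm{span}\{a_j:j\ne i\}.$$
These hyperplanes determine the output layer. Indeed, a nonzero affine function $\ell_i$ on this space that vanishes on $H_i$ satisfies $\ell_i(x)=\theta_ih_i$ for some $\theta_i\neq0$. Inverting the map $x\mapsto(\ell_i(x))_i$ gives
$$x=c+\sum_i(a_i/\theta_i)\,\ell_i(x).\tag{2}$$

The next definition collects the properties of $h$ that our algorithm needs. It does not refer to the depth of the network that produces $h$.

**Definition 2 (Admissible Code).** Let $K\ge1$ and $\alpha\in(0,1)$. A random vector $h\in\mathbb R^m$ is *$(K,\alpha)$-admissible* if the following hold for every $i$ and every $f=u_0+\langle u,h\rangle$:

- (a) $h$ is the image of a standard Gaussian vector under a $K$-Lipschitz map.
- (b) $\mathbb P(h_i=0)\ge\alpha$, and $\mathbb P(0<|h_i|\le t)\le Kt$ for all $t>0$.
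- (c) $\mathbb E[f^2\,1\{h_i=0\}]\ge K^{-1}\sum_{j\ne i}u_j^2$.
- (d) If $u\ne0$ and $\mathbb P(f=0)>\alpha/4$, then $u_0=0$ and, almost surely, $f=0$ exactly when $h_j=0$ for all $j\in\mathrm{supp}(u)$.

**Theorem 1 (Uniqueness).** *The hidden layer of a $B$-regular generator is $(K,\alpha)$-admissible, where $\alpha=\Phi(-B)$ and $K$ depends only on $B$. Consequently, $H_1,\dots,H_m$ are exactly the hyperplanes of $c+\mathrm{range}(A)$ whose mass exceeds $\alpha/4$ and is not confined to a smaller affine subspace.*

The proof is in Appendix A. Its main step concerns the activation patterns on which a combination of many units has zero gradient. By the spark condition, any two such patterns are far apart in Hamming distance, and this forces their total probability to be small.

## 4 Pursuit Guarantees

We now look for a direction in which a whitened random vector $X\in\mathbb R^m$ has an atom. Algorithm 1 makes one random guess. Its parameters $p$ and $r$ are constants.

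> **Algorithm 1: Cumulant Probe**
>
> **Input:** Symmetric estimates $\hat\kappa_3,\dots,\hat\kappa_{p+1}$ of the cumulants of $X$.
>
> **First step:** For $j=2,\dots,p$, draw $\Gamma_j\in(\mathbb R^m)^{\otimes(j-1)}$ with independent standard Gaussian entries. Form the $m\times m$ matrix $\mathcal M(\Gamma)=\sum_{j=2}^p\hat\kappa_{j+1}(\Gamma_j)$.
>
> **Final step:** Let $U$ be spanned by the eigenvectors of the $\min(r,m)$ largest eigenvalues of $\mathcal M(\Gamma)$. Return a uniformly random unit vector $v\in U$.

**Theorem 2 (Finding an Atom).** *Let $L\ge1$, $\alpha\in(0,1)$ and $0<\varepsilon\le1/50$. There are constants $p,r,C$ and $\eta>0$, depending only on $L,\alpha,\varepsilon$, with the following property.*

*Let $X\in\mathbb R^m$ be an $L$-Lipschitz image of a standard Gaussian vector, with $\|\mathrm{Cov}(X)-I\|\le\varepsilon$, and suppose $\|\hat\kappa_j-\kappa_j\|_F\le\eta$ for $3\le j\le p+1$. Let $u$ be any unit vector such that $\langle u,X\rangle$ has an atom of mass at least $\alpha$. Then Algorithm 1 returns $v$ with $\|v-u\|\le21\varepsilon$ with probability at least $m^{-C}$.*

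The proof is in Appendix B, and its idea is as follows. For a standard Gaussian $X$ and $y=\langle u,X\rangle$, Stein's identity reads $\mathbb E[\psi(y)X]=\mathbb E[\psi'(y)]\,u$. If $y$ has an atom, we can choose $\psi$ small in $L^2$ and steep at the atom. The left side is then nearly zero and the right side equals $u$, so the higher cumulants must account for almost all of $u$. The Poincaré inequality bounds their contractions independently of the dimension.

## 5 The Hyperplane-Pursuit Algorithm

Theorem 2 gives only constant accuracy. This is enough to place a thin slab around $H_i$ in which most samples lie exactly on $H_i$. On that slab, the $\ell_1$ loss has a sharp minimum at the true hyperplane.

In Algorithm 2, $t_0=2+\sqrt{2/\alpha}$, $\varepsilon$ is a small constant, $N$ and $N'$ are large constant multiples of $m$, and $\zeta$ is a small constant multiple of $N^{-2}$. All these constants depend only on $K$ and $\alpha$. Every use of data draws fresh samples.

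> **Algorithm 2: Hyperplane Pursuit**
>
> **Initialization:** Compute the affine hull of the data, then center and whiten within it. Denote a transformed sample by $X\in\mathbb R^m$. Estimate the cumulants of $X$.
>
> **General step:** Repeat $m^{C}$ times:
>
> 1. Draw $v$ by Algorithm 1, and draw $t$ uniformly from $[-t_0,t_0]$.
> 2. Minimize, to additive accuracy $\zeta$,
> $$\frac1N\sum_{s=1}^N1\{|\langle v,X_s\rangle-t|\le\sqrt\varepsilon\}\,|\ell(X_s)|$$
> over $\ell(X)=\langle u',X\rangle-t'$ with $\langle u',v\rangle=1$, $\|u'\|\le2$ and $|t'|\le2t_0$.
> 3. Among $N$ samples, take those with $|\ell(X)|\le\sqrt\zeta$. If their affine hull is a hyperplane, add it to a list.
>
> **Final step:** Draw $N'$ samples. Return every listed hyperplane that contains at least $\alpha N'/2$ of them and is the affine hull of those it contains.

**Theorem 3 (Exact Recovery).** *Let $x=Ah+c$, where $h$ is $(K,\alpha)$-admissible and $A$ has rank $m$. Algorithm 2 uses $m^{C(K,\alpha)}$ samples and $\mathrm{poly}(n)\,m^{C(K,\alpha)}$ operations, and with probability at least $0.95$ it returns exactly $H_1,\dots,H_m$.*

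The proof is in Appendix C. Once the hyperplanes are known, the hidden layer is observed up to scale. Its parameters can then be estimated one unit and one pair at a time, as in [21]. The remaining statements are proved in Appendix D.

**Theorem 4 (Learning the Generator).** *For every $B\ge2$ there are a constant $C$ and an algorithm with the following guarantee. Given $\eta\in(0,1/2)$ and $m^C+C\eta^{-2}\log m$ samples from a $B$-regular generator, it runs in time polynomial in $n$ and the number of samples. With probability at least $0.9$ it returns estimates that satisfy, after a permutation of the units,*
$$\hat c=c,\qquad \hat a_i=d_ia_i\ \text{ with }|d_i-1|\le\eta,\qquad|\hat b_i-b_i|\le\eta,\qquad|\hat\Sigma_{ij}-\Sigma_{ij}|\le\eta .$$

**Corollary 1 (Learning the Distribution).** *For fixed $B$, in time $\mathrm{poly}(n,1/\delta)$ and with probability at least $0.9$, one can output a generator of the form (1) within 2-Wasserstein distance $\delta\|A\|$ of a $B$-regular target. If $\lambda_{\min}(\Sigma)\ge\lambda>0$, one can achieve total variation distance $\delta$ in time $\mathrm{poly}(n,1/\delta,1/\lambda)$.*

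**Corollary 2 (Perturbed Weights).** *Fix $B_0,\sigma>0$. Let $\|W_0\|\le B_0$, $\|b\|_\infty\le B_0$ and $m\le B_0k$, and let $A$ have rank $m$. Put $W=W_0+\sigma G/\sqrt k$, where $G$ has independent standard Gaussian entries. For large $k$, with probability $1-e^{-\Omega(k)}$, the normalized generator is $B$-regular for some $B=B(B_0,\sigma)$. It can therefore be learned in polynomial time.*

**Corollary 3 (Arbitrary Depth).** *Let $x=A\,\mathrm{ReLU}(F(z)+\sigma\xi)+c$, where $z$ and $\xi$ are independent standard Gaussian vectors, $1/B\le\sigma\le B$, and $A$ has rank $m$. Let $F$ be any $B$-Lipschitz map with $\|\mathbb EF(z)\|_\infty\le B$. In time $\mathrm{poly}(n)\,m^{C(B)}$ and with probability at least $0.95$, Algorithm 2 recovers $A$ and the last hidden layer of every sample, exactly up to order and scale.*

## 6 Conclusions

We have shown that the zeros produced by a ReLU layer can be located in polynomial time after an unknown linear mixing, even when the units are correlated. This gives a deterministic class of generators with a hidden layer that can be learned efficiently.

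The result has limits. The exponent $C(B)$ is large, so the algorithm is not practical, and the smoothing in Corollary 2 has constant size. We do not treat growing expansion, noisy samples, or generators with more hidden units than outputs. The hard instances of [7] are of this last kind. For deeper generators we recover only the last hidden layer.

## A Theorem 1: Proof

We use a standard inequality of Gebelein type.

**Lemma 1 (Variance Bound).** *Let $V$ have unit rows $v_j$, and let $z_1,\dots,z_d$ be independent standard Gaussian vectors. If each $Y_j$ is a square-integrable function of $(\langle v_j,z_1\rangle,\dots,\langle v_j,z_d\rangle)$, then*
$$\mathrm{Var}\Big(\sum_jY_j\Big)\le\|V\|^2\sum_j\mathrm{Var}(Y_j).$$

*Proof.* Let $\hat Y_j(\nu)$, $\nu\in\mathbb N^d$, be the orthonormal Hermite coefficients of $Y_j$. The left side equals
$$\sum_{\nu\ne0}\sum_{j,l}\langle v_j,v_l\rangle^{|\nu|}\hat Y_j(\nu)\hat Y_l(\nu).$$
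The matrix $VV^T$ is positive semidefinite with unit diagonal. By the Schur product theorem, each of its positive integer entrywise powers has norm at most $\|V\|^2$. ∎

Write $g_j=\langle w_j,z\rangle$. Property (a) holds because $\|W\|\le B$. Property (b) holds because $\mathbb P(h_i=0)=\Phi(-b_i)\ge\alpha$ and the density of $g_i$ is at most one.

**Property (c).** Fix $i$. We construct test functions, supported on $\{h_i=0\}$, that are nearly biorthogonal to the other units.

For $j\ne i$, let $\bar w_j=w_j-\Sigma_{ij}w_i$. The coherence bound gives $1-\Sigma_{jl}^2\ge1/B$ for all $j\neq l$, and hence $\|\bar w_j\|^2\ge1/B$. Let $J=[-B-1,-B]$, so that $g_i\in J$ implies $h_i=0$. Put $\tau=1/(8B^5)$, and fix a smooth $\vartheta:\mathbb R\to[0,1]$ supported in $[-\tau,\tau]$ with $\vartheta(0)=1$. With $p_j$ the joint density of $(g_i,g_j)$, define
$$q_j=1\{g_i\in J\}\,\frac{\vartheta''(g_j+b_j)}{p_j(g_i,g_j)}.$$
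On the support of $q_j$, both $|g_i|$ and $|g_j|$ are at most $B+1$. Thus $|q_j|\le Q$ for some $Q=Q(B)$. Since $\int\vartheta''=0$, we have $\mathbb E[q_j\mid g_i]=0$. For $l\ne i$,
$$\mathbb E[q_jh_l]=\int\vartheta''(s+b_j)R_{jl}(s)\,ds,\qquad R_{jl}(s)=\int_J\mathbb E[h_l\mid g_i=t,g_j=s]\,dt.$$
For $l=j$ we have $R_{jj}(s)=\mathrm{ReLU}(s+b_j)$, so $\mathbb E[q_jh_j]=\vartheta(0)=1$.

For $l\notin\{i,j\}$, write $g_l=\beta_1g_i+\beta_2g_j+\beta_3\xi$, where $\xi$ is an independent standard normal variable. Here $\beta_2=\langle\bar w_l,\bar w_j\rangle/\|\bar w_j\|^2$. Then
$$R_{jl}(s)=\mathbb E\,\mathrm{ReLU}(\beta_2s+b_l+Y),\qquad Y=\beta_1T+\beta_3\xi,$$
where $T$ is uniform on $J$ and independent of $\xi$. We have $\beta_1^2+\beta_3^2\ge\mathrm{Var}(g_l\mid g_j)\ge1/B$. The density of $Y$ is therefore at most $1/\max(|\beta_1|,|\beta_3|)\le\sqrt{2B}$, and $0\le R_{jl}''\le\sqrt{2B}\,\beta_2^2$ almost everywhere. Integrating by parts twice gives
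$$|\mathbb E[q_jh_l]|\le2\tau\sqrt{2B}\,B^2\langle\bar w_l,\bar w_j\rangle^2.$$
This bound is symmetric in $j$ and $l$, and $\sum_l\langle\bar w_l,\bar w_j\rangle^2=\|W\bar w_j\|^2\le B^2$. So the off-diagonal part of the matrix $(\mathbb E[q_jh_l])_{j,l\ne i}$ has absolute row and column sums at most $1/2$, and hence norm at most $1/2$.

Put $q=\sum_{j\ne i}u_jq_j$. As $\mathbb Eq=\mathbb E[qh_i]=0$, we obtain
$$\mathbb E[fq]\ge\tfrac12\sum_{j\ne i}u_j^2.$$
Given $g_i$, each $q_j$ is a centered function of $\langle\bar w_j,z\rangle$. The matrix with rows $\bar w_j/\|\bar w_j\|$ has squared norm at most $B^3$. Lemma 1, applied conditionally on $g_i$, gives $\mathbb Eq^2\le B^3Q^2\sum_{j\ne i}u_j^2$. Since $q$ is supported on $\{h_i=0\}$, the Cauchy–Schwarz inequality yields (c) for any $K\ge4B^3Q^2$.

**Property (d).** Let $S=\mathrm{supp}(u)$, $s=s_B$ and $I_j(z)=1\{g_j+b_j>0\}$. The function $f$ is affine in $z$ on each activation region, and a nonconstant affine function vanishes on a null set. Up to a null set, $\{f=0\}$ is therefore contained in
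$$Z_0=\Big\{z:\sum_{j\in S}u_jI_j(z)w_j=0\Big\}.$$

If $|S|\le s$, the rows indexed by $S$ are independent. Then $Z_0$ is the event that all units in $S$ are inactive. On this event $f=u_0$, and (d) follows.

Suppose that $|S|>s$. We show that $\mathbb P(Z_0)\le\alpha/4$. Let $z'=\rho z+\sqrt{1-\rho^2}\,z''$, where $z''$ is an independent copy of $z$ and $\rho\in[0,1]$. Set
$$D=\sum_{j\in S}1\{I_j(z)\ne I_j(z')\}.$$
If $z,z'\in Z_0$, subtracting the two defining equations gives a linear relation involving exactly $D$ rows. By the spark condition, either $D=0$ or $D>s$.

The mean of $D$ is continuous in $\rho$. It is zero at $\rho=1$ and at least $2\alpha(1-\alpha)s\ge\alpha s\ge B\sqrt s$ at $\rho=0$. Choose $\rho$ with $\mathbb ED=B\sqrt s$. Lemma 1 gives $\mathrm{Var}(D)\le B^2\,\mathbb ED$. By Chebyshev's and Markov's inequalities,
$$\mathbb P(D=0)\le B/\sqrt s,\qquad\mathbb P(D>s)\le B/\sqrt s.$$
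Since $\rho\ge0$, the Hermite expansion of $1_{Z_0}$ gives $\mathbb P(z,z'\in Z_0)\ge\mathbb P(Z_0)^2$. Hence $\mathbb P(Z_0)^2\le2B/\sqrt s\le\alpha^2/16$.

**The hyperplanes.** By (b) and (c), $H_i$ has mass at least $\alpha$, and no smaller affine subspace carries all of it. By (d), the mass of any other hyperplane is either at most $\alpha/4$ or confined to an intersection of two or more of the $H_j$. ∎

## B Theorem 2: Proof

Constants in this appendix depend only on $L,\alpha,\varepsilon$. Cumulants of order at least two are invariant under translation, so we assume $\mathbb EX=0$. The Gaussian Poincaré and concentration inequalities [6] give, for every polynomial $\phi$, unit vector $v$ and $q\ge1$,
$$\mathrm{Var}\,\phi(X)\le L^2\,\mathbb E\|\nabla\phi(X)\|^2,\qquad\|\langle v,X\rangle\|_q=O(L\sqrt q).\tag{3}$$

**Lemma 2 (Cumulant Bound).** *For every $j\ge1$ and unit vector $v$, $\ \|\kappa_{j+1}(v)\|_F\le L^{j+1}j!$.*

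*Proof.* Define the symmetric Appell tensors $P_j(x)$ by
$$e^{\langle t,x\rangle-\Lambda(t)}=\sum_{j\ge0}\langle t^{\otimes j},P_j(x)\rangle/j!.$$
At $x=X$ the left side has mean one, and its product with $X$ has mean $\nabla\Lambda(t)$. Differentiating it in $x_i$ multiplies it by $t_i$. Comparing coefficients gives, for every symmetric tensor $T$ of order $j\ge1$,
$$\mathbb E\langle T,P_j(X)\rangle=0,\qquad\mathbb E[\langle T,P_j(X)\rangle X]=\kappa_{j+1}(T),\qquad\partial_i\langle T,P_j\rangle=j\langle T(e_i),P_{j-1}\rangle.$$
The first and third identities, together with (3), give
$$\mathbb E\langle T,P_j(X)\rangle^2\le L^2j^2\sum_i\mathbb E\langle T(e_i),P_{j-1}(X)\rangle^2.$$
By induction from $P_0=1$, we get $\|\langle T,P_j(X)\rangle\|_2\le L^jj!\,\|T\|_F$. The second identity and Cauchy–Schwarz now give $\langle\kappa_{j+1}(v),T\rangle\le L^{j+1}j!\,\|T\|_F$. Take $T=\kappa_{j+1}(v)$. ∎

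Let $t^*$ be the location of the atom, and put $y=\langle u,X\rangle-t^*$.

**Lemma 3 (A Steep Polynomial).** *There is a polynomial $\psi$, with degree at most a constant $p\geq 2$ and with coefficients bounded by a constant, such that $\mathbb E\psi'(y)=1$ and $\|\psi(y)\|_2\le\varepsilon$.*

*Proof.* Chebyshev's inequality gives $|t^*|\le\sqrt{2/\alpha}$. By (3), $\|y\|_q\le C_0\sqrt q$ for a constant $C_0$. Put $\omega=2\pi/(\alpha\varepsilon)$ and
$$\phi(t)=\int_0^t\Big(\frac{\sin\omega s}{\omega s}\Big)^2ds.$$
Then $|\phi|\le\pi/(2\omega)=\alpha\varepsilon/4$. Since $\phi'\ge0$ and $\phi'(0)=1$, we also have $\mathbb E\phi'(y)\ge\alpha$.

The function $\phi'$ is the characteristic function of a distribution on $[-2\omega,2\omega]$, so $|\phi^{(p+1)}|\le(2\omega)^p$. The Taylor polynomial $\phi_p$ of degree $p$ at zero therefore satisfies
$$|\phi(t)-\phi_p(t)|\le\frac{(2\omega)^p|t|^{p+1}}{(p+1)!},\qquad|\phi'(t)-\phi_p'(t)|\le\frac{(2\omega)^p|t|^p}{p!}.$$
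At $t=y$, both bounds tend to zero in $L^2$, at a rate that depends only on $C_0$ and $\omega$. For a constant $p$ we thus have $\|\phi_p(y)\|_2\le\alpha\varepsilon/2$ and $\mathbb E\phi_p'(y)\ge\alpha/2$. Take $\psi=\phi_p/\mathbb E\phi_p'(y)$. ∎

**A matrix that nearly fixes $u$.** We have $\mathbb E[e^{sy}X]=\mathbb E[e^{sy}]\,\nabla\Lambda(su)$. Comparing powers of $s$ gives the cumulant expansion for monomials, and hence for $\psi$:
$$\mathbb E[\psi(y)X]=\mathrm{Cov}(X)u+\sum_{j=2}^pc_j\,\kappa_{j+1}(u^{\otimes j}),\qquad c_j=\frac{\mathbb E\psi^{(j)}(y)}{j!}.\tag{4}$$
The $c_j$ are bounded by a constant. By Cauchy–Schwarz, the left side has norm at most $2\varepsilon$.

Let $\Theta=(-c_ju^{\otimes(j-1)})_{j=2}^p$, which lies in the same Euclidean space as $\Gamma$, and put $M=\mathcal M(\Theta)$. Choose $\eta\le1$ so that $\eta\sum_j|c_j|\le\varepsilon$. Then (4) gives
$$\|Mu-u\|\le4\varepsilon.\tag{5}$$
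In particular $\Theta\ne0$. Every term of $M$ is contracted with $u$ at least once, and further contractions with a unit vector do not increase the Frobenius norm. By Lemma 2, there is a constant $C_1$ with $\|M\|_F\le C_1$ and $\|\Theta\|\le C_1$.

**A random contraction approximates this matrix.** For symmetric $m\times m$ matrices $M_a$ and independent standard normal variables $\gamma_a$, [19, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_a\gamma_aM_a\Big\|\le\sqrt{2\log2m}\,\Big\|\sum_aM_a^2\Big\|^{1/2}.$$
Take the $M_a$ to be the images under $\mathcal M$ of the standard basis tensors. For every unit vector $v$, Lemma 2 gives
$$\sum_a\|M_av\|^2=\sum_{j=2}^p\|\hat\kappa_{j+1}(v)\|_F^2\le C_2^2$$
for a constant $C_2$. Hence $\mathbb E\|\mathcal M(\Gamma)\|\le C_2\sqrt{2\log2m}$.

Write $\Gamma=g\,\Theta/\|\Theta\|+\Gamma^\perp$, where $g$ is standard normal and independent of $\Gamma^\perp$. By Jensen's and Markov's inequalities, $\|\mathcal M(\Gamma^\perp)\|\le2C_2\sqrt{2\log2m}$ with probability at least $1/2$. Independently,
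$$g\ge2C_1C_2\sqrt{2\log2m}/\varepsilon$$
with probability at least $m^{-C_3}$. When both events occur, $M'=(\|\Theta\|/g)\,\mathcal M(\Gamma)$ satisfies $\|M'-M\|\le\varepsilon$.

**Reading off $u$.** By Weyl's inequality, the number of eigenvalues of $M'$ above $1/2$ is at most the number of eigenvalues of $M$ above $1/4$. This number is at most $r=\lceil16C_1^2\rceil$. So all eigenvalues of $M'$ on $U^\perp$ are at most $1/2$. By (5), $\|M'u-u\|\le5\varepsilon$, and therefore $\mathrm{dist}(u,U)\le10\varepsilon$.

Some unit vector of $U$ is thus within $20\varepsilon$ of $u$. The unit sphere of $U$ is covered by at most $(3/\varepsilon)^r$ caps of radius $\varepsilon$, so $v$ is within $\varepsilon$ of that vector with probability at least $(\varepsilon/3)^r$. Since $m\ge2$, the product of these probabilities is at least $m^{-C}$. ∎

## C Theorem 3: Proof

Constants in this appendix depend only on $K$ and $\alpha$. The constant $\varepsilon\le1/50$ is fixed below, after a constant $\gamma$ that does not depend on it.

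**Initialization.** Property (a) gives $\mathrm{Cov}(h)\preceq K^2I$. Applying (c) to a centered $f$, with $i=1$ and $i=2$, gives $\mathrm{Cov}(h)\succeq I/(2K)$.

The vector $\mathrm{Cov}(h)^{-1/2}(h-\mathbb Eh)$ thus has coordinates with bounded fourth moments. With probability $0.99$, $O(m^2/\varepsilon^2)$ samples bring its empirical mean and covariance within $\varepsilon/4$ of $0$ and $I$. The data then span $c+\mathrm{range}(A)$. Whitening is affine invariant up to an orthogonal map, so, whatever $A$ is,
$$\|\mathbb EX\|\le1,\qquad\|\mathrm{Cov}(X)-I\|\le\varepsilon.$$
Write $X=Th+\text{const}$. The covariance bounds imply that the squared singular values of $T$ lie in $[1/(2K^2),4K]$. Hence Theorem 2 applies with $L=2K^{3/2}$.

Each cumulant entry is a fixed polynomial in mixed moments, and the corresponding monomials have bounded variance. By Chebyshev's inequality and a union bound, $m^{O(1)}$ samples give the accuracy required in Theorem 2 with probability $0.99$. We condition on these events.

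Fix $i$, and write $H_i=\{y=0\}$ with $y=\langle u,X\rangle-t^*$ and $\|u\|=1$. Let $Z$ be the event $\{y=0\}$. We have $T^Tu=\theta e_i$ and $y=\theta h_i$, where $|\theta|\ge1/(\sqrt2K)$. Property (b) and Chebyshev's inequality give
$$\mathbb P(0<|y|\le2s)\le3K^2s\ \ \text{for all } s>0,\qquad|t^*|\le t_0-1.\tag{6}$$

**Lemma 4 (Spread on the Hyperplane).** *There is $\gamma=\gamma(K,\alpha)>0$ with the following property. If $\|v-u\|\le1/2$ and $f=\langle d,X\rangle+d_0$ with $d\perp v$, then $\mathbb E[1_Z|f|]\ge\gamma\|f\|_2$.*

*Proof.* Since $|\langle d,u\rangle|=|\langle d,u-v\rangle|\le\|d\|/2$, property (c) gives
$$\|1_Zf\|_2^2\ge\frac1K\min_\lambda\|T^T(d-\lambda u)\|^2\ge\frac{3\|d\|^2}{8K^3}.$$
Also, $\|f-\mathbb Ef\|_2\le\sqrt2\|d\|$, and hence $\sqrt\alpha\,|\mathbb Ef|\le\|1_Zf\|_2+\sqrt2\|d\|$. Together these give $\|f\|_2=O(\|1_Zf\|_2)$. By (3), $\|f\|_4=O(\|f\|_2)$. The claim follows from Hölder's inequality,
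$$\mathbb E[1_Zf^2]\le(\mathbb E[1_Z|f|])^{2/3}(\mathbb Ef^4)^{1/3}.\qquad∎$$

By Cauchy–Schwarz, $\mathbb P(Z\cap\{f\ne0\})\ge\gamma^2$ for every nonzero $f$ as in the lemma. Every proper affine subspace of $H_i$, including the empty one, lies in the zero set of such an $f$ with $v=u$. So each new sample enlarges the affine hull of the samples on $H_i$ with probability at least $\gamma^2$, until that hull is $H_i$. By a Chernoff bound:

(∗) Among $N\ge4m/\gamma^2$ samples, those on $H_i$ span it, except with probability $e^{-\Omega(\gamma^2N)}$.

**Step 1.** By Theorem 2 and (6), with probability at least $m^{-O(1)}$ we have $\|v-u\|\le21\varepsilon$ and $|t-t^*|\le\varepsilon$. Assume this. Then $\hat y=\langle v,X\rangle-t$ satisfies $\|\hat y-y\|_2\le38\varepsilon$.

Let $E=\{|\hat y|\le\sqrt\varepsilon\}$ be the slab. On the symmetric difference $E\triangle Z$, either $|\hat y-y|>\sqrt\varepsilon$ or $0<|y|\le2\sqrt\varepsilon$. Thus
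$$\mathbb P(E\triangle Z)\le38^2\varepsilon+3K^2\sqrt\varepsilon\le\gamma^2/4,$$
where the last inequality fixes $\varepsilon$.

**Step 2.** The function $\ell^*=y/\langle u,v\rangle$ is feasible. Every feasible function has the form $\ell^*+f$, with $f$ as in Lemma 4. Put $\chi=1_{E\cap Z}-1_{E\setminus Z}$. Since $\ell^*$ vanishes on $Z$, the objective at $\ell^*+f$ exceeds its value at $\ell^*$ by at least the empirical mean of $\chi|f|$. The population mean satisfies
$$\mathbb E[\chi|f|]=\mathbb E[1_Z|f|]-\mathbb E[1_{E\triangle Z}|f|]\ge\tfrac\gamma2\|f\|_2.$$
Affine functions form a space of dimension $m+1$. By symmetrization and the contraction principle [6],
$$\mathbb E\sup_{\|f\|_2\le1}\Big|\frac1N\sum_s\chi(X_s)|f(X_s)|-\mathbb E[\chi|f|]\Big|\le4\sqrt{\frac{m+1}N}.$$
For $N$ a large constant multiple of $m$, the supremum is at most $\gamma/4$ with probability $0.9$. Every $\zeta$-optimal $\ell$ then satisfies
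$$\|\ell-\ell^*\|_2\le4\zeta/\gamma.$$
The feasible set has constant diameter. With probability $0.9$, the objective is $O(\sqrt m)$-Lipschitz in $(u',t')$. In that case $O(m/\zeta^2)$ projected subgradient steps find such an $\ell$, and we always stop after this many steps.

**Step 3.** The events $\{|\ell|\le\sqrt\zeta\}$ and $Z$ differ only if $|\ell-\ell^*|>\sqrt\zeta$ or $0<|y|\le2\sqrt\zeta$. This has probability at most $16\zeta/\gamma^2+3K^2\sqrt\zeta$, which is at most $1/(10N)$ for our choice of $\zeta$. With probability $0.9$, the selected samples are therefore exactly those on $H_i$. By (∗), the samples on $H_i$ span it with probability $0.9$.

One repetition thus lists $H_i$ with probability at least $m^{-O(1)}$. For a large constant $C$, $m^C$ repetitions list all of $H_1,\dots,H_m$ with probability $0.99$.

**Final step.** The list is independent of the last $N'$ samples. There are three kinds of listed hyperplanes:

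- Each $H_i$ passes except with probability $e^{-\Omega(N')}$, by Hoeffding's inequality and (∗).
- A hyperplane of mass at most $\alpha/4$ passes with probability at most $e^{-\alpha^2N'/8}$.
- Any other hyperplane almost surely fails, because by (d) the samples on it lie in an affine subspace of codimension at least two.

For $N'$ a large constant multiple of $m$, a union bound over the list bounds the probability of an error by $0.01$. The total failure probability is at most $0.04$. ∎

## D Theorem 4 and the Corollaries: Proofs

**Theorem 4.** By Theorems 1 and 3, we obtain the functions $\ell_i=\theta_ih_i$. By (2), we also obtain $c$ and the vectors $a_i/\theta_i$. Any sample off $H_i$ lets us choose the sign so that $\theta_i>0$. Let $\Phi_2(\cdot,\cdot\,;\rho)$ be the standard bivariate normal distribution function with correlation $\rho$. Then
$$\mathbb P(\ell_i>0)=\Phi(b_i),\qquad\mathbb E\ell_i=\theta_i\big(b_i\Phi(b_i)+\Phi'(b_i)\big),\qquad\mathbb P(\ell_i>0,\ell_j>0)=\Phi_2(b_i,b_j;\Sigma_{ij}).$$
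The derivative $\partial_\rho\Phi_2$ is the bivariate normal density. On the compact set $|b_i|,|b_j|\le B$, $|\rho|\le1-1/B$, this density, $\Phi'(b_i)$ and $b_i\Phi(b_i)+\Phi'(b_i)$ are bounded below by positive constants. All the functions involved are also Lipschitz there.

We may therefore solve these equations in turn for $b_i$, $\theta_i$ and $\Sigma_{ij}$, clipping to the allowed ranges, and lose only a constant factor in accuracy. The error in $\theta_i$ is measured relatively. The indicators and the $h_i$ are subgaussian, so $O(\eta^{-2}\log m)$ samples give accuracy $\eta$ for all parameters with probability $0.95$. Set $\hat\Sigma_{ii}=1$ and $\hat a_i=\hat\theta_i\,(a_i/\theta_i)$. ∎

**Corollary 1.** Let $\hat\Sigma_+$ be the Frobenius projection of $\hat\Sigma$ onto the positive semidefinite cone, so that $\|\hat\Sigma_+-\Sigma\|_F\le m\eta$. Output the generator with weights $\hat A,\hat\Sigma_+^{1/2},\hat b,c$.

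Put $D=\mathrm{diag}(d_i)$. The target and the output are the images of
$$\mathcal N(b,\Sigma)\qquad\text{and}\qquad\mathcal N(D\hat b,D\hat\Sigma_+D)$$
under the same $\|A\|$-Lipschitz map $g\mapsto A\,\mathrm{ReLU}(g)+c$. The means of these Gaussians differ by $O(\sqrt m\,\eta)$, and their covariances differ by $O(m\eta)$ in Frobenius norm.

The Powers–Størmer inequality states that $\|S^{1/2}-S'^{1/2}\|_F^2\le\mathrm{tr}|S-S'|$ for positive semidefinite $S,S'$. It bounds the squared Wasserstein distance between the Gaussians by $O(m^{3/2}\eta)$. If $\Sigma\succeq\lambda I$, Pinsker's inequality bounds their total variation distance by $O(m\eta/\lambda)$. Choose $\eta$ accordingly, and note that $m\le n$. ∎

**Corollary 2.** With probability $1-e^{-\Omega(k)}$ we have $\|W\|\le B_0+\sigma(2+\sqrt{B_0})$.

Condition on row $j$. The distance from row $i$ to the line through row $j$ is the norm of a shifted Gaussian vector in dimension $k-1$, with covariance $\sigma^2I/k$. By Anderson's inequality and the chi-squared tail bound, it is at least $\sigma/2$ except with probability $e^{-\Omega(k)}$. Take a union bound over the at most $B_0^2k^2$ pairs.

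All row norms then lie in $[\sigma/2,\|W\|]$, and the sines of all angles between rows are at least $\sigma/(2\|W\|)$. After normalization, the first two conditions of Definition 1 hold for some $B(B_0,\sigma)$. Almost surely $\mathrm{spark}(W)>k$, which gives the third once $k\ge s_B$. ∎

**Corollary 3.** We check that $h=\mathrm{ReLU}(F(z)+\sigma\xi)$ is admissible, with constants that depend only on $B$.

It is a $2B$-Lipschitz function of $(z,\xi)$, which gives (a). Since $\mathrm{Var}\,F_i(z)\le B^2$, we have $|F_i(z)|\le3B$ with probability at least $3/4$. Hence $\mathbb P(h_i=0)\ge\frac34\Phi(-3B^2)$. The positive part of the law of $h_i$ has density at most $B$, and (b) follows.

Given $z$, the coordinates of $h$ are independent. Therefore
$$\mathbb E[f^21\{h_i=0\}]\ge\sum_{j\ne i}u_j^2\;\mathbb E\big[\mathbb P(h_i=0\mid z)\,\mathrm{Var}(h_j\mid z)\big].$$
With probability at least $1/2$, both $|F_i(z)|$ and $|F_j(z)|$ are at most $3B$. On this event both factors are bounded below by positive constants, which gives (c).

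Finally, fix $j\in\mathrm{supp}(u)$. Given $z$ and the other coordinates, the law of $h_j$ has no atom in $(0,\infty)$, so $\mathbb P(f=0,h_j>0)=0$. This gives (d). Theorem 3 and (2) complete the proof. ∎
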